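# Sharp incentive thresholds for cooperation in structured populations under payoff-observation errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a well-mixed population, payoff-observation errors shift the critical incentive for cooperation only if they treat the two strategies differently. We show that this is false in structured populations. We consider the donation game with benefit $b$ and cost $c$ on a $k$-regular interaction graph, $k\ge2$, with Fermi imitation, symmetric observation rates, and any selection strength. For constant multiplicative biases and additive errors of any distribution, we determine two sharp incentive thresholds. Above the upper one, a single cooperator takes over with probability bounded away from zero, for every graph and every order in which pairs compare payoffs. Below the lower one, this probability is always exponentially small. For games played in disjoint groups, the thresholds are given by the extreme cycle means of a $(k+1)\times(k+1)$ matrix, and static weighted trees prove sharpness. For general regular graphs, they solve a one-parameter min–max problem, and sharpness uses adaptive pairing. In groups without errors both thresholds equal $c$, and additive errors move them in opposite directions by less than $b/2$. When groups are linked weakly enough, zero-mean Gaussian errors always lower the required incentive. If these errors are small and selection is then strong enough, no incentive is needed once $b/c>(k+\sqrt k)/(\sqrt k-1)$. Without errors, the cost on the same networks grows at least linearly with the population size.

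**Index Terms.** Evolutionary game theory, cooperative behavior, institutional incentives, payoff-observation errors, structured populations.

## I. Introduction

Cooperation among self-interested agents often has to be supported by an institution that rewards cooperators and punishes defectors [2]. Since these incentives are costly, one wants to know how small they can be. Cost-efficient protocols have been derived for infinite and finite well-mixed populations [3], [4], and for regular networks under weak selection [5].

Population structure alone is of limited help when agents imitate by the Fermi rule [6]. On regular graphs under weak selection, the advantage of clustering is cancelled by competition between neighbors [7], as in the classical result of Taylor [8]. The general theory for weighted graphs also assumes weak selection [9]. Subdivided populations have been analyzed mainly for rare migration [10], [11]. Recent work on weighted networks uses a superharmonic function to bound cooperative invasion [12].

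Agents also misjudge the payoffs of others. Lattice simulations indicate that noisy payoffs can help cooperators [13], [14], and the shape of the imitation function is known to matter beyond weak selection [15]. Wang *et al.* [1] introduced payoff-observation errors into incentive design and found that they can reduce the optimal cost. Their analysis treats a well-mixed population under weak selection, where errors that act equally on both strategies leave the critical incentive unchanged. They proposed structured populations and other kinds of errors for further study.

In this paper, we ask how far errors can move the critical incentive in a structured population, and whether errors that favor neither strategy can replace the incentive altogether. We assume throughout that the interaction graph is regular and that two agents observe each other at equal rates. Our contributions are the following.

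- We find the exact incentive thresholds for cooperation to succeed on some structure and on every structure, at any selection strength (Theorem 1). Sharpness holds for static imitation networks when the game is played in groups, and for adaptive pairing on general regular graphs.
- We characterize when the two thresholds coincide. For games in groups, both equal $c$ without errors, and additive errors move them by less than $b/2$. This bound is optimal for even $k$. The thresholds of [1] are recovered as weak-selection limits (Theorem 2).
- We determine the threshold on weakly coupled modular networks of any size and topology. Gaussian errors, all sufficiently small zero-mean errors of a given shape, and overestimation of payoffs under pure reward each lower it (Theorems 3 and 4).
- We show that, on these networks, zero-mean errors can reduce the cumulative cost from at least linear in the population size to zero (Theorem 5 and Remark 3).

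Section II sets up the model, and Section III contains the results and proofs. Section IV evaluates an example, and Section V discusses the scope of the results.

**Notation:** We write $F(y)=1/(1+e^{-y})$. The smallest and largest entries of a vector $w$ are $w_{\min}$ and $w_{\max}$. The positive constants $K,\eta,\kappa$ may depend on the model parameters, including the incentive, but not on the population size or the network.

## II. Problem formulation

### A. Donation game with the combined incentive

A population of $n$ agents occupies a simple $k$-regular *interaction graph*, where $k\ge2$ is fixed and the graph need not be connected. We consider two classes of graphs.

- The *regular class* consists of all such graphs.
- The *group class* consists of disjoint unions of complete graphs on $k+1$ vertices, called groups.

Each agent is a cooperator ($C$) or a defector ($D$). Its *level* is its number of cooperating neighbors. With $b>c>0$, incentive $u$, and rewarding preference $p\in[0,1]$, the average payoffs at level $j$ are

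$$
\Pi_C(j)=\frac{bj}{k}-c+pu,\qquad \Pi_D(j)=\frac{bj}{k}-(1-p)u. \tag{1}
$$

A single group is the population studied in [1]. We allow all real $u$, so a negative threshold means that no incentive is needed.

### B. Imitation with payoff-observation errors

Each agent knows its own payoff. A cooperator perceives a defector's payoff as $(1-\alpha)\Pi_D+\xi$, and a defector perceives a cooperator's payoff as $(1-\beta)\Pi_C+\xi$. Here $\alpha,\beta<1$ are constants, and $\xi$ is a real random variable drawn afresh for each observation. The errors of [1] have $\xi=0$. We call the errors *additive* if $\alpha=\beta=0$.

Consider a defector at level $j$ and a cooperator at level $a$. At selection strength $\omega>0$, their respective probabilities of copying the other upon observation are

$$
\begin{aligned}
W^+_{ja}&=\mathbb E\,F\big(\omega[(1-\beta)\Pi_C(a)+\xi-\Pi_D(j)]\big),\\
W^-_{ja}&=\mathbb E\,F\big(\omega[(1-\alpha)\Pi_D(j)+\xi-\Pi_C(a)]\big).
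\end{aligned} \tag{2}
$$

Our results are expressed through the *log-odds matrix*

$$
L_{ja}(u)=\log\big(W^+_{ja}/W^-_{ja}\big),\qquad 0\le j,a\le k. \tag{3}
$$

Each entry is a continuous, strictly increasing function of $u$ with range $\mathbb R$.

As in [16], imitation need not follow the interaction graph. In a *static network*, agent $i$ observes agent $i'$ at rate $q_{ii'}=q_{i'i}\ge0$, and the links of positive rate form a connected graph. A pair is *discordant* if its strategies differ. The next switch occurs in a discordant pair chosen with probability proportional to $q_{ii'}(W^+_{ja}+W^-_{ja})$. Given the pair, the defector is the one who switches with probability

$$
P_{ja}=\frac{W^+_{ja}}{W^+_{ja}+W^-_{ja}}=F(L_{ja}). \tag{4}
$$

We call this event a *contest* of type $(j,a)$, and say that the agent who switches loses it.

More generally, a *schedule* is any rule, possibly randomized, that selects the next discordant pair from the history. The contest is then decided by (4). Schedules play the role of the activation sequences of [17]. They include all static, temporal, and adaptive networks with symmetric rates.

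Fix $\varepsilon>0$ with $\varepsilon\le P_{ja}\le1-\varepsilon$ for all $j,a$. Under any schedule, cooperators win all of the next $n$ contests, or the process ends earlier, with probability at least $\varepsilon^n$. Hence one strategy almost surely takes over. Let $N$ be the number of cooperators, $N_0$ its initial value, and $\rho$ the probability that cooperation takes over.

### C. Incentive design problem

We seek the constant incentives that keep $\rho$ bounded away from zero as $n\to\infty$ with $N_0=1$, either on every structure or on some structure. For a protocol $u(t)\ge0$ depending on the history, we also use the cost of [1], adapted to degree $k$:

$$
J=\frac12\,\mathbb E\int_0^{t_f}G^2\,\mathrm dt,\qquad G=ku\,[pN+(1-p)(n-N)]. \tag{5}
$$

Here $t_f$ is an almost surely finite stopping time.

## III. Theoretical analysis

### A. The two thresholds and a potential function

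For the group class, let $\mathcal W$ be the set of all positive vectors $w=(w_0,\dots,w_k)$. For the regular class, let $\mathcal W$ be the set of positive vectors that are affine in $j$, which is a one-parameter family up to scaling. Put $L^w_{ja}=L_{ja}+\log w_j-\log w_a$ and

$$
\overline\Lambda(u)=\min_{w\in\mathcal W}\max_{j,a}L^w_{ja}(u),\qquad
\underline\Lambda(u)=\max_{w\in\mathcal W}\min_{j,a}L^w_{ja}(u). \tag{6}
$$

The outer extrema are attained. Indeed, after normalizing $w_0=1$, the inner extrema diverge whenever some $|\log w_j|\to\infty$. Both functions are therefore continuous and strictly increasing, and

$$
\min_{j,a} L_{ja}\le\underline\Lambda\le L_{00}\le\overline\Lambda\le\max_{j,a} L_{ja}.
$$

We can thus define the thresholds $u_-\le u_+$ of each class by

$$
\overline\Lambda(u_-)=0,\qquad \underline\Lambda(u_+)=0. \tag{7}
$$

A *cycle* is a sequence of levels $a_1,\dots,a_h$ with $h\ge1$ and $a_{h+1}=a_1$. Its sum is $\sum_{t=1}^hL_{a_{t+1}a_t}$, and its mean is this sum divided by $h$. The following duality is standard, and extreme cycle means can be computed in $O(k^3)$ operations [18].

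**Lemma 1.** For the group class, $\overline\Lambda$ and $\underline\Lambda$ are the largest and smallest cycle means of $L$.

**Proof:** Let $\lambda$ be the largest cycle mean. The matrices $L$ and $L^w$ have the same cycle sums, so $\overline\Lambda\ge\lambda$. Give the arc $j\to a$ the weight $L_{ja}-\lambda$, and let $\log w_a$ be the largest weight of a walk from $0$ to $a$. It is finite because no closed walk has positive weight. Then $\log w_a\ge\log w_j+L_{ja}-\lambda$, so $\overline\Lambda\le\lambda$. The same argument applied to $-L$ gives the second claim. ∎

**Lemma 2.** For every graph in the class and every $w\in\mathcal W$, there is a function $V$ of the configuration with $w_{\min}N\le V\le w_{\max}N$ that increases by $w_j$ whenever a defector at level $j$ switches. If all $L^w_{ja}>0$, then $\rho\ge1-e^{-\kappa N_0}$ under every schedule.

**Proof:** In the group class, let a group with $m$ cooperators contribute $w_0+\dots+w_{m-1}$ to $V$. In the regular class, let $V=w_0N+(w_1-w_0)N_{CC}$, where $N_{CC}$ counts interaction edges between cooperators. Both functions have the stated increments, and the bounds follow by adding the cooperators one at a time.

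A switch does not change the switching agent's own level. Hence $V$ decreases by $w_a$ when a cooperator at level $a$ switches. Define

$$
\psi_{ja}(\theta)=W^+_{ja}(e^{-\theta w_j}-1)+W^-_{ja}(e^{\theta w_a}-1). \tag{8}
$$

The expected change of $e^{-\theta V}$ in a contest of type $(j,a)$ has the sign of $\psi_{ja}(\theta)$. We have $\psi_{ja}(0)=0$, and $\psi'_{ja}(0)<0$ exactly when $L^w_{ja}>0$. There are finitely many types, so for some $\theta>0$ the process $e^{-\theta V}$ is a supermartingale under every schedule. Optional stopping gives $1-\rho\le e^{-\theta w_{\min}N_0}$. ∎

### B. Sharpness of the thresholds

Exchanging the names of the strategies replaces $L_{ja}$ by $-L_{k-a,k-j}$ and $w_j$ by $w_{k-j}$. It therefore replaces $(\underline\Lambda,\overline\Lambda)$ by $(-\overline\Lambda,-\underline\Lambda)$. By Lemma 2, a potential blocks cooperation whenever $\overline\Lambda<0$. We now show that cooperation can succeed whenever $\overline\Lambda>0$. The next two lemmas hold for any real matrix $L$.

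**Lemma 3.** If $\overline\Lambda>0$ for the group class, then for arbitrarily large $n$ there is a static weighted tree on which a suitably placed single cooperator has $\rho\ge\kappa$.

A positive cycle yields a path on which cooperators have an advantage, provided the other members of their groups hold prescribed strategies. Such a path is a durable source of cooperation. It needs some defectors in order to work, so we build a sequence of these sources and then dismantle them in reverse order.

**Proof:** *Step 1: modules.* By Lemma 1 there is a cycle $(a_t)$ with positive sum, which we extend periodically. A *module* of length $m\ge2$ consists of $m$ groups. In group $t$, choose an agent $v_t$ and $a_t$ further agents, called *supporters*. The remaining agents are *bystanders*. Link $v_1,\dots,v_m$ into a path with *inlet* $v_1$ and *outlet* $v_m$.

Call the module *primed* if its supporters cooperate and its bystanders defect. Then $v_t$ has level $a_t$, whatever the strategies on the path. Suppose that the cooperators on the path are $v_1,\dots,v_t$ and that only path links are used. Then $t$ performs a birth–death chain on $\{0,\dots,m\}$ with log-odds $L_{a_{t+1}a_t}$ of moving up. Since the cycle sum is positive,

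$$
\gamma_t:=\exp\Big(-\sum_{s=1}^tL_{a_{s+1}a_s}\Big)
$$

decays exponentially. The gambler's ruin formula gives, uniformly in $m$,

$$
\begin{aligned}
\Pr(\text{reach }m\mid t=1)&=\frac1{\gamma_0+\dots+\gamma_{m-1}}\ge\frac1K,\\
\Pr(\text{reach }0\mid t=m-1)&=\frac{\gamma_{m-1}}{\gamma_0+\dots+\gamma_{m-1}}\le Ke^{-\eta m}.
\end{aligned} \tag{9}
$$

*Step 2: the tree.* Take modules $H_0,\dots,H_R$, where $H_r$ has length $M+r$ and outlet $o_r$. Use the following links, ranked in the order listed, with arbitrary order where none is specified.

1. All path links.
2. The links from $o_0$ to the supporters of $H_0$.
3. For $r=0,\dots,R-1$, the links from $o_r$ to the supporters of $H_{r+1}$, followed by the link from $o_r$ to the inlet of $H_{r+1}$.
4. For $r=R-1,\dots,0$, the links from $o_r$ to the bystanders of $H_{r+1}$.
5. The links from $o_0$ to the bystanders of $H_0$.

These links form a spanning tree. Place the single cooperator at the inlet of $H_0$, and consider the *priority schedule*, which always uses the first discordant link.

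Suppose that cooperators win every contest until the path and the supporters of $H_0$ have been converted. The links in items 3 and 4 are then treated one after another. Declare a failure if a fully converted path ever returns to full defection. In the absence of failure, when a link from $o_r$ takes its turn, $H_r$ is primed and its path cooperates. This holds because the supporters and inlet of $H_r$ come earlier in the ranking, while its bystanders come later.

If $o_r$ loses the contest on this link, only the path links of $H_r$ are used until that path is uniform again. By (9), this ends in failure with probability at most $Ke^{-\eta(M+r)}$. Otherwise the previous configuration is restored.

If $o_r$ wins against a supporter or bystander, the link is finished. If it wins against the inlet of $H_{r+1}$, that module is already primed. By (9), its whole path is converted with probability at least $1/K$, which finishes the link. Otherwise the previous configuration is restored.

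Each attempt thus finishes the link with probability at least $\varepsilon/K$. A failure occurs first with probability at most $K^2\varepsilon^{-1}e^{-\eta(M+r)}$. The total failure probability is at most

$$
\sum_{r\ge0}(k+1)(M+r+1)K^2\varepsilon^{-1}e^{-\eta(M+r)},
$$

which is below $1/2$ for a large constant $M$ independent of $R$. After item 4, only the bystanders of $H_0$ defect. Fewer than $(k+1)M$ wins are needed in the initial and final stages together. Hence $\rho\ge\frac12\varepsilon^{(k+1)M}$ for every $R$.

*Step 3: static weights.* Give the link of rank $i$ the rate $\tau^i$. For fixed $R$, the transition probabilities of the jump chain converge to those of the priority schedule as $\tau\to0$. Since $\rho$ is a sum over finite trajectories, Fatou's lemma gives $\rho\ge\frac14\varepsilon^{(k+1)M}$ for sufficiently small $\tau$. ∎

**Lemma 4.** If $\overline\Lambda>0$ for the regular class, then for arbitrarily large $n$ there are a $k$-regular graph and a schedule under which a suitably placed single cooperator has $\rho\ge\kappa$.

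Here every cycle of $L$ may have negative sum, so a different source of cooperation is needed. It is constructed in Appendix A. We can now state the main result.

**Theorem 1.** Fix either class and any $\omega>0$, $\alpha,\beta<1$, $p\in[0,1]$, and distribution of $\xi$. Let $u_\pm$ be given by (7). For each $u$ there is $\kappa>0$ such that the following hold.

1. If $u>u_+$, then $\rho\ge1-e^{-\kappa N_0}$ for every graph in the class, every schedule, and every initial configuration.
2. If $u<u_-$, then $\rho\le e^{-\kappa(n-N_0)}$ for every graph in the class, every schedule, and every initial configuration.
3. If $u>u_-$, there are arbitrarily large graphs in the class, with schedules, on which a suitably placed single cooperator takes over with probability at least $\kappa$.
4. If $u<u_+$, the same holds for a single defector.

For the group class, the schedules in statements 3 and 4 can be taken to be static weighted trees.

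**Proof:** If $u>u_+$, then $\underline\Lambda>0$, and Lemma 2 gives statement 1. If $u>u_-$, then $\overline\Lambda>0$, and Lemmas 3 and 4 give statement 3. Exchanging the strategies gives statements 2 and 4. ∎

Thus $u_+$ is the threshold for an institution that knows only the class, and $u_-$ is the threshold for one that can design the structure and place the first cooperator.

**Remark 1.** The proof uses only (4) and the properties of $L_{ja}(u)$ stated after (3). Theorem 1 therefore holds for any two-strategy game, error model, and pairwise rule whose log-odds depend only on the two levels and have these properties.

### C. Comparison of the thresholds with and without errors

For additive errors, put

$$
\phi(z)=\mathbb E\,F(\omega(z+\xi)),\qquad \ell(z)=\log\frac{\phi(z)}{\phi(-z)}. \tag{10}
$$

The function $\ell$ is odd and strictly increasing, and $L_{ja}=\ell\big(b(a-j)/k+u-c\big)$. Without errors, $\ell(z)=\omega z$.

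**Theorem 2.** The thresholds have the following properties.

1. In either class, $u_-=u_+$ if and only if there are $u$ and $w\in\mathcal W$ with $W^+_{ja}/W^-_{ja}=w_a/w_j$ for all $j,a$.
2. Without errors, $u_-=u_+=c$ for the group class, whatever $b$, $k$, and $\omega$. For the regular class, $u_\pm=c\pm\Delta_0$, where
$$
\Delta_0=\max_{0\le j\le k}\Big\{\frac1\omega\log\Big(1-\frac jk+\frac jk\,e^{\omega b}\Big)-\frac{bj}{k}\Big\}\in\Big(0,\frac{\omega b^2}{8}\Big].
$$
3. For additive errors and the group class, $u_\pm=c\pm\Delta$ with $0\le\Delta<b/2$. For even $k$, the supremum of $\Delta$ over $\omega$ and zero-mean $\xi$ is $b/2$.
4. If $\xi=0$ and $\omega\to0$, then in either class $u_-$ and $u_+$ converge to the smaller and the larger of
$$
\frac{(2-\beta)c}{2-\alpha+(\alpha-\beta)p}\quad\text{and}\quad\frac{(2-\beta)c-(\alpha-\beta)b}{2-\alpha+(\alpha-\beta)p}.
$$

**Proof:** 1) If $L^w=0$, then $\overline\Lambda\le0\le\underline\Lambda$, so both vanish. Conversely, at a common threshold there are $w,w'\in\mathcal W$ with $L^w\le0\le L^{w'}$ entrywise. The sum $L^w_{ja}+L^w_{aj}$ does not depend on $w$, so it is zero. Hence $L^w=0$.

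2) We have $L^w_{ja}=\omega(u-c)+g_j-g_a$, where $g_j=\log w_j-\omega bj/k$. Hence

$$
u_\pm=c\pm\omega^{-1}\min_{w\in\mathcal W}(g_{\max}-g_{\min}).
$$

In the group class, take $w_j=e^{\omega bj/k}$. In the regular class, write $w_j=1-j/k+sj/k$ with $s>0$. At $s=e^{\omega b}$, the sequence $g$ is strictly concave with $g_0=g_k=0$, so $g_{\max}-g_{\min}=\omega\Delta_0>0$. Each $g_j-g_0$ is nondecreasing in $s$, and each $g_j-g_k$ is nonincreasing in $s$, so this value of $s$ is optimal. The upper bound on $\Delta_0$ is Hoeffding's lemma [20] for a variable taking the values $0$ and $b$.

3) Oddness of $\ell$ gives $L^w_{ja}(c+y)=-L^w_{aj}(c-y)$, so the thresholds are symmetric about $c$. At $u=c-b/2$, set $\log w_j=0$ for $j\le k/2$ and $\log w_j=\ell(b/2)$ otherwise. There are three cases.

- If $w_j=w_a$, then $a-j\le k/2$ and $L_{ja}\le0$, strictly when $a\le j$.
- If $w_j<w_a$, then $L_{ja}\le\ell(b/2)$.
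- If $w_j>w_a$, then $L_{ja}<-\ell(b/2)$.

Thus $L^w_{ja}\le0$, strictly when $a\le j$. Every cycle contains such an entry, so $\Delta<b/2$ by Lemma 1.

For even $k$, let $\xi$ take the values $-2b,0,2b$ with probabilities $\frac14,\frac12,\frac14$. As $\omega\to\infty$, $\ell(z)\to\log3$ for $0<z<2b$. At $u=c-y$ with $0<y<b/2$, the entries $(0,k/2)$, $(k/2,k)$, $(k,0)$ form a cycle with sum

$$
2\ell(b/2-y)-\ell(b+y)\to\log3>0.
$$

Hence $\Delta>y$ for large $\omega$.

4) Since $\log F(y)=-\log2+y/2+O(y^2)$, we have

$$
L_{ja}=\frac\omega2\big[(2-\beta)\Pi_C(a)-(2-\alpha)\Pi_D(j)\big]+O(\omega^2).
$$

The affine vector $w_j=1+\omega(2-\beta)bj/(2k)$ gives $L^w_{ja}=L_{jj}+O(\omega^2)$, while diagonal entries do not depend on $w$. Hence $2\overline\Lambda/\omega$ and $2\underline\Lambda/\omega$ converge to the maximum and the minimum over $j$ of

$$
(\alpha-\beta)bj/k-(2-\beta)c+[2-\alpha+(\alpha-\beta)p]u.
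$$

The extremes occur at $j=0$ and $j=k$. The limits are strictly increasing in $u$, so the zeros converge. ∎

**Remark 2.** The limits in statement 4 are the stability boundaries in Lemmas 2 and 3 of [1]. The condition in statement 1 is Luce's ratio form of binary choice [21], which also appears in [15] as the condition for imitation to match a fitness-based process. Statement 3 shows that, for groups with $k$ even, some zero-mean additive error and some selection strength give $u_-<0$ if and only if $b/c>2$.

### D. The impact of errors on modular networks

The trees of Lemma 3 are designed to be extremal. We now show that errors also help on ordinary networks. In the group class, call a static network *$\mu$-modular* if each group is connected by internal links of rate at least $1$, and each agent observes other groups at total rate at most $\mu$. Define

$$
\Gamma(u)=L_{0k}(u)+\sum_{j=1}^kL_{j,j-1}(u), \tag{11}
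$$

and let $u_{\mathrm m}$ be its unique zero. Since $\Gamma$ is a cycle sum, $u_{\mathrm m}\in[u_-,u_+]$, and $u_{\mathrm m}=c$ without errors. The quantity $e^\Gamma$ is the usual ratio of group conversion rates for rare migration (cf. [10]). The next result holds at a fixed positive $\mu$, uniformly in the network.

**Theorem 3.** For each $u\ne u_{\mathrm m}$ there are $\mu_0,\kappa>0$ such that, on every $\mu_0$-modular network and from every initial configuration,

$$
\rho\ge1-e^{-\kappa N_0}\ \text{ if }u>u_{\mathrm m},\qquad \rho\le e^{-\kappa(n-N_0)}\ \text{ if }u<u_{\mathrm m}.
$$

**Proof:** Let $\Gamma>0$. The $k+1$ types in (11) form one cycle through all levels, so we can choose $w$ with $L^w_{ja}=\Gamma/(k+1)$ for each of them. Choose $\theta>0$ such that $\psi_{ja}(\theta)\le-\eta$ for these types, and choose $K$ with $\psi_{ja}(\theta)\le K$ for all types. The generator applied to $e^{-\theta V}$ equals $e^{-\theta V}\sum q_{ii'}\psi_{ja}(\theta)$, summed over discordant links.

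A discordant link inside a group with $j$ cooperators has type $(j,j-1)$. A discordant link between two uniform groups has type $(0,k)$. Both contribute negatively, and every other discordant link leaves a mixed group. A mixed group contributes at most $-\eta$ through its internal links and at most $(k+1)\mu_0K$ through its external links.

With $\mu_0=\eta/((k+1)K)$, the process $e^{-\theta V}$ is therefore a supermartingale, and we conclude as in Lemma 2. Exchanging the strategies replaces $\Gamma$ by $-\Gamma$ and gives the second bound. ∎

For additive errors, $\Gamma(c)=\ell(b)-k\ell(b/k)$. A cooperating group has one large payoff advantage $b$ over a defecting group. To spread inside that group, cooperation must overcome $k$ small disadvantages of size $b/k$. The two effects cancel exactly when $\ell$ is linear. Errors break the balance if they blur small differences more than large ones.

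**Theorem 4.** Let $k\ge2$ and $\omega>0$.

1. For additive Gaussian errors with mean zero and any variance $\sigma^2>0$, we have $u_{\mathrm m}<c$. Moreover,
$$
\lim_{\sigma\to0}\lim_{\omega\to\infty}u_{\mathrm m}=c-b\,\frac{\sqrt k-1}{k+\sqrt k}. \tag{12}
$$
2. For additive errors $\xi=\sigma\zeta$, where $\zeta$ is any fixed variable with mean $0$ and variance $1$, as $\sigma\to0$,
$$
u_{\mathrm m}=c-\frac{\omega\sigma^2}{2(k+1)}\Big[k\tanh\frac{\omega b}{2k}-\tanh\frac{\omega b}{2}\Big]+o(\sigma^2),
$$
and the bracket is positive.
3. For $\xi=0$, $\alpha=\beta<1$, and pure reward ($p=1$), the difference $u_{\mathrm m}-c$ has the sign of $\alpha$.

**Proof:** 1) It suffices to show that $\ell$ is strictly convex on $[0,\infty)$, since $\ell(0)=0$ then gives $\Gamma(c)>0$. By scaling, take $\omega=1$. Write $F(y)=e^{y/2}f(y)$ with $f(y)=1/(2\cosh(y/2))$. For a standard normal variable $Z$, let

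$$
h(t,y)=\log\mathbb E f(y+\sqrt t\,Z),
$$

which is even in $y$. With $t=\sigma^2$, a Gaussian change of measure gives $\log\phi(z)=z/2+t/8+h(t,z+t/2)$. Therefore

$$
\ell''(z)=h_{yy}(t,z+t/2)-h_{yy}(t,|z-t/2|). \tag{13}
$$

We show that $r=h_{yyy}$ is positive for $y>0$, using the heat-equation method developed for the GHS inequality in [22]. Every derivative of $f$ is bounded in absolute value by a constant times $f$, so all $y$-derivatives of $h$ are bounded. Differentiating $h_t=\frac12(h_{yy}+h_y^2)$ three times gives

$$
r_t=\tfrac12r_{yy}+h_yr_y+3h_{yy}r.
$$

Evenness gives $r(t,0)=0$, and $r(0,y)=\frac14\tanh(y/2)/\cosh^2(y/2)>0$ for $y>0$. By the weak and strong maximum principles [23], a bounded solution of this equation with such data is positive for all $y>0$. Hence (13) is positive for $z>0$.

As $\omega\to\infty$, $\ell(z)$ tends to $\log[\Phi(z/\sigma)/\Phi(-z/\sigma)]$, where $\Phi$ is the normal distribution function. After multiplication by $2\sigma^2$, this tends to $z|z|$ as $\sigma\to0$. Both limits are strictly increasing, so the zeros of

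$$
\Gamma(c-y)=\ell(b-y)-k\ell(b/k+y) \tag{14}
$$

converge to the solution of $b-y=\sqrt k\,(b/k+y)$. This gives (12).

2) The function $F''$ is bounded and uniformly continuous. Taylor's formula and dominated convergence give

$$
\phi(z)=F(\omega z)+\tfrac12\omega^2\sigma^2F''(\omega z)+o(\sigma^2).
$$

Using $F''/F=(1-F)(1-2F)$, we obtain, uniformly for bounded $z$,

$$
\ell(z)=\omega z-\tfrac12\omega^2\sigma^2\tanh(\omega z/2)+o(\sigma^2).
$$

Substitution into (14) gives the expansion. The bracket is positive because $\tanh$ is strictly concave on $[0,\infty)$.

3) At $u=c$ and $p=1$, both strategies earn $bj/k$ at level $j$. Put $d=1-\alpha$ and $x_j=\omega bj/k$. Then $L_{ja}=A(x_j,x_a)$, where

$$
A(x,y)=\log F(dy-x)-\log F(dx-y)
$$

is antisymmetric. Its mixed derivative is $A_{xy}=d\,[F'(dy-x)-F'(dx-y)]$. The function $F'$ is even and strictly decreasing on $[0,\infty)$, and

$$
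(dy-x)^2-(dx-y)^2=(d^2-1)(y^2-x^2).
$$

So $A_{xy}$ has the sign of $\alpha$ for $0\le x<y$. Finally,

$$
\begin{aligned}
\Gamma(c)&=\sum_{j=2}^k\big[A(0,x_j)-A(0,x_{j-1})-A(x_{j-1},x_j)\big]\\
&=-\sum_{j=2}^k\int_0^{x_{j-1}}\!\!\int_{x_{j-1}}^{x_j}A_{xy}\,\mathrm dy\,\mathrm dx .
\end{aligned}
$$

This has the sign of $-\alpha$, and $\Gamma$ is increasing. ∎

None of these errors changes the direction of selection in a single well-mixed group. There, every contest favors cooperation exactly when $u>c+b/k$.

### E. The impact of errors on the cumulative cost

When $u_->0$, time-dependent protocols cannot avoid a cost that grows with the population.

**Theorem 5.** Suppose that $u_->0$, and let $w$ attain $\overline\Lambda(u_-)$. On every graph in the class and every static network with $\sum_{i'}q_{ii'}\le1$ for all $i$, every protocol $u(t)\ge0$ satisfies

$$
J\ge\frac{(ku_-)^2}{2}\Big[\frac{w_{\min}}{w_{\max}}\,\mathbb EN(t_f)-N_0\Big].
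$$

In particular, for groups without errors, $J\ge\frac12k^2c^2\,[e^{-\omega b}\,\mathbb EN(t_f)-N_0]$.

**Proof:** The drift of $V$ is $\sum q_{ii'}(W^+_{ja}w_j-W^-_{ja}w_a)$, summed over discordant links. It is nonpositive when $u(t)\le u_-$. Otherwise it is at most $w_{\max}m$, where $m=\min\{N,n-N\}$. In that case $G\ge ku_-m$, and $m\le m^2$ because $m$ is an integer. The drift is therefore always at most $w_{\max}G^2/(ku_-)^2$. Dynkin's formula and the bounds in Lemma 2 give

$$
w_{\min}\mathbb EN(t_f)-w_{\max}N_0\le\frac{2w_{\max}J}{(ku_-)^2}.
$$

For groups without errors, take $u_-=c$ and $w_j=e^{\omega bj/k}$. ∎

**Remark 3.** Let $b/c>(k+\sqrt k)/(\sqrt k-1)$. By (12), Gaussian errors give $u_{\mathrm m}<0$ if $\sigma$ is small and $\omega$ is then large. By Theorem 3, the protocol $u=0$ has $J=0$ and $\rho\ge1-e^{-\kappa N_0}$ on every $\mu_0$-modular network. Now remove the errors, keeping the game, the networks, and $\omega$, and scale time as in Theorem 5. If $N_0=o(n)$, any protocol that reaches full cooperation with probability bounded away from zero has cost at least of order $n$.

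## IV. Numerical results

The effect does not require weak links or extreme parameters. Place the groups consecutively along a path whose links all have the same rate, and put a single cooperator at one end. The cooperators always form an initial segment, and the contest types along the path repeat those in (11). For additive errors and $\Gamma\ne0$, the gambler's ruin formula gives

$$
\rho=\frac{1-e^{-\Gamma}}{(1+\lambda+\dots+\lambda^k)\,\big(1-e^{-n\Gamma/(k+1)}\big)},\qquad \lambda=e^{\ell(b/k+c-u)}. \tag{15}
$$

The threshold on this path is again $u_{\mathrm m}$.

Take $k=4$, $b=8$, $c=1$, $\omega=1$, and $u=0$, and let $\xi=\pm\sigma$ with equal probabilities. Then $\ell(z)=\log[(e^z+\cosh\sigma)/(e^{-z}+\cosh\sigma)]$ and $\Gamma=\ell(7)-4\ell(3)$. Evaluating (15) gives the following values.

| $\sigma$ | $\ell(3)$ | $\ell(7)$ | $\Gamma$ | $\lim_{n\to\infty}\rho$ |
|---|---|---|---|---|
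| 0 | 3.000 | 7.000 | −5.00 | 0 |
| 2 | 1.834 | 5.678 | −1.66 | 0 |
| 4 | 0.549 | 3.717 | 1.52 | 0.039 |
| 6 | 0.095 | 1.862 | 1.48 | 0.127 |
| 8 | 0.013 | 0.551 | 0.50 | 0.076 |

Without errors, $\rho<e^{-n}$. With zero-mean errors of size $6$ and no incentive, $\rho>1/8$ for every population size.

## V. Conclusion and discussion

We have determined the range of incentives over which population structure decides the fate of cooperation, for arbitrary selection strength and a general class of payoff-observation errors. For games in groups, the error-free Fermi rule is a degenerate case: the range shrinks to the point $u=c$, and no imitation network changes the threshold. Errors that violate the ratio condition of Theorem 2 open this range. Additive errors open it symmetrically, so the largest saving on a favorable network equals the surcharge needed to succeed on an unknown one. On weakly coupled modular networks, Gaussian errors always lower the threshold.

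The results have several limits. They assume regular interaction graphs, symmetric observation rates, and no mutation, and they do not settle the behavior exactly at the thresholds. The constants $\kappa$ and $\mu_0$ do not depend on $n$ but can be small, and the extremal trees use widely separated rates. For the regular class, statements 1 and 2 of Theorem 1 apply to every static network, including lattices on which interaction and imitation coincide. Sharpness in that class is proved only for adaptive schedules, and the exact thresholds over static networks remain open.

## Appendix A

We prove Lemma 4. On a general graph, an agent can adopt cooperation at one level and abandon it at another. We use such loops to build an *engine*, a graph that converts many outside defectors while renewing itself. The constants in $O(\cdot)$ depend only on $k$ and $L$.

*Step 1: machines.* Write $(+,j)$ for a switch to $C$ at level $j$, and $(-,a)$ for a switch to $D$ at level $a$. Let $e_j=(j,k-j)\in\mathbb R^2$, and give these switches the *charges* $e_j$ and $-e_a$. For a vector $z\in\mathbb R^{2k+2}$ of switch counts, let $I(z)$ be the total charge. Put

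$$
\mathcal B=\{z\ge0: I(z)=0\}.
$$

We claim that for each nonzero integer vector $z\in\mathcal B$ there is a $k$-regular graph with a closed sequence of configurations, one switch apart, whose switch counts are $kz$. We call it a *machine*.

The condition $I(z)=0$ says that the upward and downward switches have the same number and the same sum of levels. Pair them arbitrarily, and create a vertex for each pair $(+,j),(-,a)$. Call the vertex *early* if $a>j$ and *late* otherwise. The sums of $|a-j|$ over early and over late vertices are equal. Hence there is a bipartite multigraph between the two sets in which each vertex has degree $|a-j|$.

Replace each vertex by $k$ copies, and replace parallel edges by disjoint perfect matchings. The result is a simple graph. Attach to each vertex $\min\{j,a\}$ pendant cooperators and $k-\max\{j,a\}$ pendant defectors, which raises its degree to $k$. Finally, take $k$ copies of this graph and join the $k$ copies of each pendant vertex into a clique. The graph is now $k$-regular. Only the nonpendant vertices of the first copy will switch.

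Start with these vertices defecting. Switch all early vertices to $C$, then all late vertices to $C$, then all early vertices to $D$, and then all late vertices to $D$. Each vertex switches up at its level $j$ and down at its level $a$, which proves the claim.

The cone $\mathcal B$ is rational and polyhedral. We can therefore fix finitely many machines whose count vectors generate it.

*Step 2: tickets.* The engine of order $T$ is a disjoint union of copies of these machines. In its *ready* configuration, it has $8(k+1)T$ copies of each machine at each step of that machine's sequence. It has $O(T)$ vertices.

To *open* a machine is to reserve one idle copy at each step. Each reserved copy is a *ticket*, which permits its next switch once. When all tickets of an opening have been used, its copies become idle again, and there is once more one of them at each step. The number of unfinished openings is at most the number of unused tickets. Hence there are enough copies as long as the stock of unused tickets of each type is at most $4T$.

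*Step 3: actions.* The engine is given defectors in other components, called *targets*, one at a time. It has two kinds of action.

- An *internal action* $(j,a)$ is a contest between the agents of a $(+,j)$ ticket and a $(-,a)$ ticket. It uses exactly one of the two tickets, and its mean charge is $P_{ja}e_j-(1-P_{ja})e_a$.
- An *external action* $a$ pairs the cooperator of a $(-,a)$ ticket with successive targets until it loses. It uses that ticket and has charge $-e_a$. It converts at least one target with probability at least $\varepsilon$.

The engine can be suspended after any conversion and resumed later.

The mean charges of the actions positively span $\mathbb R^2$. Otherwise some $\vartheta\ne0$ would have a nonpositive inner product with all of them. Then $w_j=\vartheta\cdot e_j$ would be affine, nonnegative, and not identically zero, with

$$
P_{ja}w_j\le(1-P_{ja})w_a\quad\text{for all }j,a.
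$$

Choosing $j$ with $w_j>0$ shows that every $w_a$ is positive. Thus $w\in\mathcal W$ and $L^w\le0$, contradicting $\overline\Lambda>0$.

Consequently, some strictly positive probability vector $\nu$ on the actions has mean charge zero. Let $\bar z$ be the mean vector of tickets used by one action drawn from $\nu$. Then $\bar z\in\mathcal B$, and all its coordinates are positive.

*Step 4: rounds.* Let $U$ and $S$ count the tickets used and issued so far. Let $Q$ be the orthogonal projection onto $\ker I$, and note that the all-ones vector $\mathbf 1$ lies in $\mathcal B$. For large $T$, we maintain the following conditions at the start of every round:

$$
\|I(U)\|\le T^{2/3},\qquad \|S-QU-3T\mathbf 1\|\le K_0. \tag{A.1}
$$

Here $K_0$ is the sum of the norms of the machines' count vectors. By rounding coefficients down, any vector in $\mathcal B$ can be issued through openings with error at most $K_0$. In particular, (A.1) can be arranged initially, when $U=0$.

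Under (A.1), $U-QU=O(T^{2/3})$, so the stock is $S-U=3T\mathbf 1+O(T^{2/3})$. Each of its coordinates lies between $2T$ and $4T$.

Since the mean charges span $\mathbb R^2$, we can choose positive integer action counts $T\nu+O(T^{2/3})$ whose total mean charge is $-I(U)+O(1)$. The round performs these actions, beginning with an external one. There are at most $2T$ actions, so the stock suffices.

The types of ticket used by the different actions are independent. Hoeffding's inequality [20] states that a sum of at most $2T$ independent indicators deviates from its mean by $x$ or more with probability at most $2e^{-x^2/T}$. Apply it to each ticket type, with $x$ a small multiple of $T^{2/3}$. Except with probability at most $Ke^{-\eta T^{1/3}}$, the new count $U'$ satisfies

$$
\|I(U')\|\le T^{2/3},\qquad U'-U=T\bar z+O(T^{2/3}). \tag{A.2}
$$

If a round is completed on the exceptional event, declare that the engine has failed. Otherwise the vector $QU'+3T\mathbf 1-S$ lies in $\ker I$ and equals $T\bar z+O(T^{2/3})$, so it belongs to $\mathcal B$. Issuing it with error at most $K_0$ restores (A.1).

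Each round converts a target with conditional probability at least $\varepsilon$. The expected number of rounds begun while converting at most $s$ targets is therefore at most $s/\varepsilon$. The engine fails during this task with probability at most

$$
Ks\,\varepsilon^{-1}e^{-\eta T^{1/3}}. \tag{A.3}
$$

*Step 5: a sequence of engines.* Take disjoint engines $H_0,\dots,H_R$ of orders $T,T+1,\dots,T+R$. Place the single cooperator at a vertex that cooperates in the ready configuration of $H_0$. The schedule has four stages.

1. The cooperator makes $H_0$ ready by direct contests.
2. For $r=0,\dots,R-1$, engine $H_r$ converts the agents needed to make $H_{r+1}$ ready, and is then suspended.
3. For $r=R-1,\dots,0$, engine $H_r$ resumes and converts all remaining defectors of $H_{r+1}$.
4. A cooperator converts the remaining defectors of $H_0$ by direct contests.

After any failure or lost direct contest, the schedule continues arbitrarily. Engine $H_r$ has at most $2|H_{r+1}|=O(T+r)$ targets. By (A.3), the probability that any engine fails is

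$$
O\Big(\sum_{r\ge0}(T+r)e^{-\eta(T+r)^{1/3}}\Big),
$$

which is below $1/2$ for a large constant $T$. Stages 1 and 4 require at most $2|H_0|$ wins. Hence $\rho\ge\frac12\varepsilon^{2|H_0|}$ for every $R$, which proves Lemma 4. ∎

## References

[1] S. Wang, C. Yin, X. Chen, and M. Cao, "Efficiency of cooperation incentives in evolutionary population games under payoff-observation errors," arXiv:2608.30982, 2026.

[2] T. Sasaki, Å. Brännström, U. Dieckmann, and K. Sigmund, "The take-it-or-leave-it option allows small penalties to overcome social dilemmas," *Proc. Natl. Acad. Sci. USA*, vol. 109, pp. 1165–1169, 2012.

[3] S. Wang, X. Chen, and A. Szolnoki, "Exploring optimal institutional incentives for public cooperation," *Commun. Nonlinear Sci. Numer. Simul.*, vol. 79, 104914, 2019.

[4] M. H. Duong and T. A. Han, "Cost efficiency of institutional incentives for promoting cooperation in finite populations," *Proc. R. Soc. A*, vol. 477, 20210568, 2021.

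[5] S. Wang, M. Cao, and X. Chen, "Optimally combined incentive for cooperation among interacting agents in population games," *IEEE Trans. Automat. Contr.*, vol. 70, pp. 4562–4577, 2025.

[6] G. Szabó and C. Tőke, "Evolutionary prisoner's dilemma game on a square lattice," *Phys. Rev. E*, vol. 58, pp. 69–73, 1998.

[7] H. Ohtsuki and M. A. Nowak, "The replicator equation on graphs," *J. Theor. Biol.*, vol. 243, pp. 86–97, 2006.

[8] P. D. Taylor, "Altruism in viscous populations: an inclusive fitness model," *Evol. Ecol.*, vol. 6, pp. 352–356, 1992.

[9] B. Allen *et al.*, "Evolutionary dynamics on any population structure," *Nature*, vol. 544, pp. 227–230, 2017.

[10] C. Hauert and L. A. Imhof, "Evolutionary games in deme structured, finite populations," *J. Theor. Biol.*, vol. 299, pp. 106–112, 2012.

[11] A. Moawad, A. Abbara, and A.-F. Bitbol, "Evolution of cooperation in deme-structured populations on graphs," *Phys. Rev. E*, 2024, arXiv:2309.09876.

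[12] A. Chowdhury, "Protected domains and cooperative invasion on weighted networks," arXiv:2609.10463, 2026.

[13] M. Perc, "Coherence resonance in a spatial prisoner's dilemma game," *New J. Phys.*, vol. 8, 22, 2006.

[14] G.-Q. Zhang, Q.-B. Sun, and L. Wang, "Noise induced enhancement of network reciprocity in social dilemmas," arXiv:1303.1959, 2013.

[15] B. Wu, B. Bauer, T. Galla, and A. Traulsen, "When do microscopic assumptions determine the outcome in evolutionary game dynamics?" arXiv:1406.4030, 2014.

[16] H. Ohtsuki, J. M. Pacheco, and M. A. Nowak, "Evolutionary graph theory: breaking the symmetry between interaction and replacement," *J. Theor. Biol.*, vol. 246, pp. 681–694, 2007.

[17] P. Ramazi, J. Riehl, and M. Cao, "Networks of conforming or nonconforming individuals tend to reach satisfactory decisions," *Proc. Natl. Acad. Sci. USA*, vol. 113, pp. 12985–12990, 2016.

[18] R. M. Karp, "A characterization of the minimum cycle mean in a digraph," *Discrete Math.*, vol. 23, pp. 309–311, 1978.

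[19] A. Pavlogiannis, J. Tkadlec, K. Chatterjee, and M. A. Nowak, "Construction of arbitrarily strong amplifiers of natural selection using evolutionary graph theory," *Commun. Biol.*, vol. 1, 71, 2018. (The idea of a fast core that converts agents through slow links, used in Lemma 3, appears there for constant fitness.)

[20] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, vol. 58, pp. 13–30, 1963.

[21] R. D. Luce, *Individual Choice Behavior: A Theoretical Analysis*. Wiley, 1959.

[22] R. S. Ellis, J. L. Monroe, and C. M. Newman, "The GHS and other correlation inequalities for a class of even ferromagnets," *Commun. Math. Phys.*, vol. 46, pp. 167–182, 1976.

[23] M. H. Protter and H. F. Weinberger, *Maximum Principles in Differential Equations*. Prentice-Hall, 1967.
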